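\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lk}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Short Proof of Asymptotic Normality for\\
Binary Response Factor-Augmented Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Cong, Liu and Yang (2025) study a binary response model whose
regressors include principal component estimates of latent factors. Their main
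theorem states that the maximum likelihood estimator is asymptotically normal
when $\sqrt T/N\to0$. We give a short, self-contained proof. One matrix identity
controls the error in the estimated factors, and one expansion of the score
gives existence, consistency and the limiting distribution together. The
argument needs neither a pointwise expansion of the estimated factors nor a
preliminary consistency theorem. It also covers logit and probit models with
unbounded regressors.
\end{abstract}

\section{Introduction}

Factor-augmented regression summarizes a large panel of predictors by a few
principal components and uses them in a forecasting equation \citep{SW2002}.
For least squares with $N$ predictors and $T$ periods, \citet{BN2006} show that
the estimated factors may be treated as observed if $\sqrt T/N\to0$, and
\citet{GP2014} find the bias that appears when this ratio has a positive limit.
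The linear theory has since been extended to fixed rotations \citep{JUY2023}
and to an overestimated number of factors \citep{LTWX2026}. For nonlinear
second stages, \citet{BN2008} treat general extremum estimators, including
probit, under the stronger condition $T^{5/8}/N\to0$, and \citet{NL2026} obtain
convergence rates for penalized generalized linear models.

\citet{CCLY2025}, henceforth CCLY, consider the model
\begin{align}
y_{t+h}&=\mathbf 1\{\epsilon_{t+h}\le\beta_0+\beta_w^\top w_t+\beta_f^\top f_t\},
&&t=1,\dots,T-h,\label{eq:y}\\
x_{it}&=\lambda_i^\top f_t+e_{it},&&i=1,\dots,N,\quad t=1,\dots,T.\label{eq:x}
\end{align}
Here $y_{t+h}$, $w_t\in\mathbb R^p$ and $x_{it}$ are observed, the factors
$f_t\in\mathbb R^{d_0}$ are latent, and $h$, $p$ and $d_0$ are fixed and known.
Their main result, Theorem~2, is the asymptotic normality of the two-step
maximum likelihood estimator under the same condition $\sqrt T/N\to0$ as in the
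linear case. Their proof first obtains consistency from a four-term
decomposition of the score, and then decomposes the score again into eight
terms. It rests on six lemmas. For the three that concern the estimated
factors, the reader is referred to arguments in \citet{BN2002} and
\citet{Bai2003}.

In this paper we prove the theorem from the beginning, including everything
needed about principal components. The closest earlier simplification is that
of \citet{BN2020}, who obtain the mean square rate of the estimated factors by
taking matrix norms in the eigenvector equation. We start from their identity
(7) and use their norm argument. Their finer results go through the limit of
the rotation matrix and several equivalent rotations, and take the rates of
certain products of errors as assumptions. We need none of these. Two other
devices are borrowed. Substituting the factor approximation back into the
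eigenvector equation is familiar from \citet{Bai2003}. Trapping the maximizer
of a concave criterion in a small ball is classical; see \citet{FK1985} and
\citet{HP1993}.

The simplification comes from three observations. (i) A single conditional
variance calculation bounds every expression that is linear in the errors
$e_{it}$. (ii) The main cost of nonlinearity is a Taylor remainder in which the
squared factor error is multiplied by the size of the regressors. Inserting a
diagonal matrix into the norm argument bounds this weighted error at no loss of
rate, so no maximum over $t$ is ever taken. (iii) The score can then be
expanded once, jointly in the parameter and the factor error, with all
derivatives evaluated at the true index. These derivatives are independent of
the $e_{it}$, so (i) applies to them.\footnote{This also avoids a gap in
Lemma~A.5 of CCLY. The second moment calculation there treats a derivative
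evaluated between the true and fitted indices as independent of the $e_{it}$,
although the fitted index depends on them.}

Section~\ref{sec:theory} describes the estimator and states the results, and
Section~\ref{sec:conclusion} concludes. The appendix contains all proofs.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\rho_{\min}$ for the
smallest eigenvalue, and $a\wedge b$ for $\min\{a,b\}$. The letter $M$ denotes
a finite constant that may change from line to line. Limits are taken as
$N,T\to\infty$, and
\[
r=\frac1N+\frac1T .
\]
Random matrices are inverted only on events whose probability is shown to tend
to one.

\section{Estimation and asymptotic theory}\label{sec:theory}

\subsection{Model and estimation}

Put $\beta=(\beta_0,\beta_w^\top,\beta_f^\top)^\top$,
$z_t=(1,w_t^\top,f_t^\top)^\top$ and $u_t=\beta^\top z_t$. Because of the
intercept, $\|z_t\|\ge1$. In matrix form \eqref{eq:x} reads
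$X=F\Lambda^\top+E$, where $X$ and $E$ are $T\times N$, and $F$ and $\Lambda$
have rows $f_t^\top$ and $\lambda_i^\top$. Let $\Phi_\epsilon$ and
$\phi_\epsilon$ be the known distribution function and density of $\epsilon_t$,
and let
\[
l_t(x)=y_{t+h}\log\Phi_\epsilon(x)+(1-y_{t+h})\log\{1-\Phi_\epsilon(x)\}.
\]
The procedure of CCLY has three steps.

\medskip
\textbf{Step 1.} Let $V_{NT}$ be the diagonal matrix of the $d_0$ largest
eigenvalues of $XX^\top/(NT)$, in decreasing order. Choose
$\tilde F=(\tilde f_1,\dots,\tilde f_T)^\top$ such that
\begin{equation}\label{eq:eigen}
\frac{XX^\top}{NT}\tilde F=\tilde FV_{NT},\qquad
\frac{\tilde F^\top\tilde F}{T}=I_{d_0}.
\end{equation}

\textbf{Step 2.} With $\tilde z_t=(1,w_t^\top,\tilde f_t^\top)^\top$, let
$\widehat\beta$ be any maximizer of
$b\mapsto\sum_{t=1}^{T-h}l_t(b^\top\tilde z_t)$.

\textbf{Step 3.} Estimate $\mathbb P(y_{t+h}=1\mid z_t)$ by
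$\Phi_\epsilon(\widehat\beta^\top\tilde z_t)$.

\medskip
The factors are identified only up to an invertible linear map. As in CCLY, we
compare $\tilde f_t$ with $H^\top f_t$ and $\widehat\beta$ with
$\tilde H\beta$, where
\[
H=\frac{\Lambda^\top\Lambda}{N}\,\frac{F^\top\tilde F}{T}\,V_{NT}^{-1},
\qquad \tilde H=\diag(I_{p+1},H^{-1}).
\]

\subsection{Asymptotic theory}

We keep only those parts of the assumptions of CCLY that the proof uses. The
mixing coefficient of two random elements is
$\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, where $A$ ranges over
events determined by the first and $B$ over events determined by the second.

\begin{assumption}\label{as:1}~
\begin{enumerate}
\item The process $\{w_t,f_t,\epsilon_t\}$ is strictly stationary, its
$\alpha$-mixing coefficients satisfy $\sum_\ell\alpha(\ell)<\infty$, and
$\Ex\|f_t\|^4<\infty$.
\item $\Ex\|\lambda_i\|^2\le M$, and $\Lambda^\top\Lambda/N$ converges in
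probability to a positive definite matrix $\Sigma_\lambda$.
\item $\Ex e_{it}=0$ and, for some $\delta>0$, $\Ex|e_{it}|^{4+\delta}\le M$ and
\[
\sum_{i,j=1}^N\sum_{\ell=0}^\infty\alpha_{ij}(\ell)^{\delta/(4+\delta)}=O(N).
\]
Here $\alpha_{ij}(|t-s|)$ bounds the mixing coefficient of $e_{it}$ and
$e_{js}$, and $\alpha_{ij}(0)$ bounds that of $(e_{is},e_{it})$ and
$(e_{js},e_{jt})$.
\item The three collections $\{w_t,\lambda_i,f_t\}$, $\{e_{it}\}$ and
$\{\epsilon_t\}$ are independent.
\end{enumerate}
\end{assumption}

This is a weakened form of Assumption~1 of CCLY. They leave the centering of
$e_{it}$ and the definition of $\alpha_{ij}$ implicit, and part~3 spells out
both as they are used in the proof of their Lemma~A.1(a) and
(d).\footnote{A condition on single entries alone would not suffice. If
$e_{it}=a_ib_t$ with independent symmetric random signs $a_i$ and $b_t$, the
entries are pairwise independent, yet $E$ is one more strong factor.}
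Let $\G$ be the $\sigma$-field generated by all the $w_t$, $f_t$, $\epsilon_t$
and $\lambda_i$. By part~4, $E$ is independent of $\G$. The following lemma is
all that we need about Step~1.

\begin{lemma}\label{lem:pca}
Suppose that Assumption~\ref{as:1} holds and that $\Sigma_f=\Ex[f_tf_t^\top]$
is positive definite. Then $V_{NT}^{-1}$, $H$ and $H^{-1}$ are $O_P(1)$.
Moreover, the errors $\Delta_t=\tilde f_t-H^\top f_t$ satisfy the following.
\begin{itemize}
\item[(a)] If $\omega_t\ge0$ are $\G$-measurable and
$\sum_{t=1}^T\omega_t(1+\|f_t\|^2)=O_P(T)$, then
\[
\frac1T\sum_{t=1}^T\omega_t\|\Delta_t\|^2=O_P(r).
\]
\item[(b)] If $a_t$ are $\G$-measurable vectors and
$\sum_{t=1}^T\|a_t\|^2=O_P(T)$, then
\[
\frac1T\sum_{t=1}^Ta_t\Delta_t^\top=O_P(r).
\]
\end{itemize}
The weights $\omega_t$ and $a_t$ may depend on $N$ and $T$.
\end{lemma}

With $\omega_t=1$, part~(a) is the rate of \citet{BN2002}. Bounds like (b) for
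particular $a_t$ appear in \citet{Bai2003} and \citet{BN2006}.

For Step~2, define $g=\phi_\epsilon/\{\Phi_\epsilon(1-\Phi_\epsilon)\}$ and
\[
\xi_t=l_t'(u_t)z_t=g(u_t)\{y_{t+h}-\Phi_\epsilon(u_t)\}z_t,\qquad
\bar\xi=\frac1T\sum_{t=1}^{T-h}\xi_t .
\]

\begin{assumption}\label{as:2}~
\begin{enumerate}
\item The functions $\log\Phi_\epsilon$ and $\log(1-\Phi_\epsilon)$ are concave
and have bounded, Lipschitz second derivatives.
\item $\Ex[\{1+g(u_t)^2\}\|z_t\|^2]<\infty$, and
$\Sigma_\beta=\Ex[l_t''(u_t)z_tz_t^\top]$ is nonsingular.
\end{enumerate}
\end{assumption}

This follows from Assumptions~2.4 and~3.1 of CCLY. They require $l_t'$, $l_t''$
and $l_t'''$ to be bounded and $-l_t''\ge b_L>0$. This gives part~1, shows that
$g$ is bounded, and yields
$b_L\Ex\|z_t\|^2\le|\operatorname{tr}\Sigma_\beta|<\infty$. They also require
$\Sigma_\beta$ to be definite. Since $l_t''\le0$, it is negative definite
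rather than positive definite as they write, but the sign does not affect the
limiting covariance.

The bounds of CCLY on $l_t'$ and $l_t''$ cannot both hold on the whole line.
One may therefore prefer to read them as holding on an interval that contains
the true and fitted indices, where their proof applies them.
Remark~\ref{rem:local} shows that our proof covers this reading too.
Assumption~\ref{as:2}.1 itself holds on the whole line for logit and probit.
The moment condition holds for logit if $\Ex\|z_t\|^2<\infty$, and for probit
if $\Ex\|z_t\|^4<\infty$.

Our first theorem places no restriction on the relative size of $N$ and $T$.

\begin{theorem}\label{thm:1}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\widehat\beta$ exists with
probability tending to one, and
\begin{equation}\label{eq:linear}
\tilde H^{-1}\widehat\beta-\beta
=-\Sigma_\beta^{-1}\bar\xi+O_P\Big(\frac1N\Big)+o_P\Big(\frac1{\sqrt T}\Big).
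\end{equation}
In particular, $\|\widehat\beta-\tilde H\beta\|=O_P(T^{-1/2}+N^{-1})$.
\end{theorem}

The last assumption says only that the limits named in Theorem~2 of CCLY exist.

\begin{assumption}\label{as:3}
The limit
$\Omega_\beta=\lim_{T\to\infty}T^{-1}\sum_{s,t=1}^{T-h}\Ex[\xi_t\xi_s^\top]$
exists, and $V_{NT}$ and $F^\top\tilde F/T$ converge in probability to constant
matrices $V$ and $Q$.
\end{assumption}

\begin{theorem}[Theorem~2 of CCLY]\label{thm:2}
Under Assumptions~\ref{as:1}--\ref{as:3}, if $\sqrt T/N\to0$, then
\[
\sqrt T(\widehat\beta-\tilde H\beta)\xrightarrow{D}
\mathcal N\big(0,\;H_0\Sigma_\beta^{-1}\Omega_\beta\Sigma_\beta^{-1}H_0^\top\big),
\qquad H_0=\diag(I_{p+1},VQ^{-1}\Sigma_\lambda^{-1}).
\]
\end{theorem}

The limits $V$ and $Q$ serve only to replace $\tilde H$ by $H_0$. Without them,
the proof still shows that $\sqrt T(\tilde H^{-1}\widehat\beta-\beta)$ is
asymptotically $\mathcal N(0,\Sigma_\beta^{-1}\Omega_\beta\Sigma_\beta^{-1})$.
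The result of CCLY on predicted probabilities is a further consequence.

\begin{theorem}[Theorem~3 of CCLY]\label{thm:3}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for each $t\le T$,
\[
\Phi_\epsilon(\widehat\beta^\top\tilde z_t)-\Phi_\epsilon(\beta^\top z_t)
=O_P\Big(\frac1{\sqrt N\wedge\sqrt T}\Big).
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have derived the limit theory of CCLY from two bounds on the estimated
factors and one expansion of the score. The factor error enters the score
through linear averages and a weighted quadratic average, each of order
$1/N+1/T$. The condition $\sqrt T/N\to0$ says exactly that this order is
negligible next to $T^{-1/2}$. Concavity then turns the expansion of the score
into an expansion of the estimator.

\appendix
\section{Appendix}

\subsection{Lemmas and proofs}

Apart from textbook facts such as the ergodic theorem and Weyl's eigenvalue
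inequality, we use two classical results.

\begin{itemize}
\item \emph{Davydov's inequality} \citep{Davydov1968}. If $q>2$ and the random
variables $Y$ and $Z$ have mixing coefficient $\alpha$, then
$|\Cov(Y,Z)|\le C_q\,\alpha^{1-2/q}(\Ex|Y|^q\,\Ex|Z|^q)^{1/q}$.
\item \emph{Ibragimov's theorem} \citep{Ibragimov1962}. Let $S_n$ be the
partial sums of a bounded, centered, strictly stationary sequence with summable
$\alpha$-mixing coefficients. Then $\Ex S_n^2/n$ converges to some
$\sigma^2\ge0$, and $S_n/\sqrt n\xrightarrow{D}\mathcal N(0,\sigma^2)$.
\end{itemize}

Neither of the next two lemmas involves an estimator. The first bounds the
error matrix. The second is the central limit theorem that would be needed even
if the factors were observed.

\begin{lemma}\label{lem:E}
Suppose that Assumption~\ref{as:1} holds. Let $A$ be a matrix with $T$ rows and
any number of columns, and let $D$ be a diagonal $T\times T$ matrix, both
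$\G$-measurable. Then
\begin{itemize}
\item[(a)] $\|A^\top E\|+\|A^\top E\Lambda\|=O_P(\sqrt N)\,\|A\|$;
\item[(b)] $\|DEE^\top\|=O_P(N+\sqrt{NT})\,\|D\|$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:clt}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\bar\xi=O_P(T^{-1/2})$. If the
limit $\Omega_\beta$ exists, then
$\sqrt T\,\bar\xi\xrightarrow{D}\mathcal N(0,\Omega_\beta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:E}]
Davydov's inequality with $q=(4+\delta)/2$ gives
\[
|\Ex[e_{it}e_{js}]|\le c_{ij}(|t-s|),\qquad
|\Cov(e_{is}e_{it},e_{js}e_{jt})|\le c_{ij}(0),
\]
where $c_{ij}(\ell)=M\alpha_{ij}(\ell)^{\delta/(4+\delta)}$. Put
$\tau_{ij}=\sum_{\ell\in\mathbb Z}c_{ij}(|\ell|)$, so that
$\sum_{i,j}\tau_{ij}=O(N)$.

(a) Let $B$ be $I_N$ or $\Lambda$, and let $a_t^\top$ and $b_i^\top$ be the
rows of $A$ and $B$. At every lag $\ell$ we have
$\sum_t\|a_t\|\|a_{t+\ell}\|\le\|A\|^2$. Since $E$ is independent of $\G$,
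\[
\Ex\big[\|A^\top EB\|^2\mid\G\big]
=\sum_{i,j,s,t}\Ex[e_{it}e_{js}]\,(a_t^\top a_s)(b_i^\top b_j)
\le\|A\|^2\sum_{i,j}\tau_{ij}\|b_i\|\|b_j\|.
\]
The last sum has expectation $O(N)$, and Markov's inequality gives (a).

(b) The squared norm of row $t$ of $EE^\top$ has expectation
\[
\sum_s\Big(\sum_i\Ex[e_{is}e_{it}]\Big)^2
+\sum_s\sum_{i,j}\Cov(e_{is}e_{it},e_{js}e_{jt})
\le\Big(\sum_i\tau_{ii}\Big)^2+T\sum_{i,j}\tau_{ij}.
\]
Hence $\Ex[\|DEE^\top\|^2\mid\G]\le M(N^2+NT)\|D\|^2$, which gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
For a real function $m$ with $\Ex[m(z_1)^2]<\infty$, put
\[
U_T(m)=\frac1{\sqrt T}\sum_{t=1}^{T-h}m(z_t)\{y_{t+h}-\Phi_\epsilon(u_t)\}.
\]
Given the whole sequence $\{z_t\}$, the indicators
$y_{t+h}=\mathbf 1\{\epsilon_{t+h}\le u_t\}$ have means $\Phi_\epsilon(u_t)$.
Their covariances are at most $\alpha(|t-s|)$ in absolute value, by the
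definition of $\alpha$. Therefore
\begin{equation}\label{eq:var}
\Ex[U_T(m)^2]\le M\,\Ex[m(z_1)^2].
\end{equation}
For a fixed vector $c$, take $m(z)=g(\beta^\top z)\,c^\top z$. Then
$U_T(m)=\sqrt T\,c^\top\bar\xi$, and the first claim follows.

Now let $m_K=m\mathbf 1\{|m|\le K\}$. The summands of $U_T(m_K)$ are bounded
functions of $(z_t,\epsilon_{t+h})$, so Ibragimov's theorem gives
$\Ex[U_T(m_K)^2]\to\sigma_K^2$ and
$U_T(m_K)\xrightarrow{D}\mathcal N(0,\sigma_K^2)$. By \eqref{eq:var} applied to
$m-m_K$, $U_T(m_K)\to U_T(m)$ in $L^2$ as $K\to\infty$, uniformly in $T$. Hence
$\sigma_K^2\to c^\top\Omega_\beta c$ and
$U_T(m)\xrightarrow{D}\mathcal N(0,c^\top\Omega_\beta c)$. Since $c$ is
arbitrary, this proves the second claim.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Lemma~\ref{lem:pca}]
By the ergodic theorem $F^\top F/T\xrightarrow{P}\Sigma_f$. Let
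$D=\diag(\sqrt{\omega_1},\dots,\sqrt{\omega_T})$ and $A=(a_1,\dots,a_T)^\top$.
The norms of $F$, $D$, $DF$ and $A$ are all $O_P(\sqrt T)$. Write
\[
\frac{XX^\top}{NT}=\frac{F\Lambda^\top\Lambda F^\top}{NT}+R,\qquad
R=\frac{F\Lambda^\top E^\top+E\Lambda F^\top+EE^\top}{NT}.
\]
Lemma~\ref{lem:E}, with part~(a) applied to $I_T$, $D$, $F$ and $A$, gives
\begin{align}
\|DR\|&\le\frac{\|DF\|\|E\Lambda\|+\|DE\Lambda\|\|F\|+\|DEE^\top\|}{NT}\notag\\
&=O_P\big(N^{-1/2}+T^{-1/2}\big)=O_P(\sqrt r),\label{eq:DR}\\[4pt]
\|A^\top RF\|&\le\frac{\|A\|\|F\|\|F^\top E\Lambda\|
+\|A^\top E\Lambda\|\|F\|^2+\|A^\top E\|\|F^\top E\|}{NT}\notag\\
&=O_P\big(\sqrt{T/N}+1\big)=O_P(Tr).\label{eq:ARF}
\end{align}
The case $D=I_T$ of \eqref{eq:DR} is $\|R\|=O_P(\sqrt r)$. By Weyl's inequality,
\[
\rho_{\min}(V_{NT})\ge
\rho_{\min}(\Lambda^\top\Lambda/N)\,\rho_{\min}(F^\top F/T)-\|R\|,
\]
so $V_{NT}^{-1}=O_P(1)$. By the definition of $H$, equation \eqref{eq:eigen}
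says that
\begin{equation}\label{eq:identity}
\Delta:=\tilde F-FH=R\tilde FV_{NT}^{-1}.
\end{equation}
Since $\|\tilde F\|=\sqrt{Td_0}$, \eqref{eq:DR} yields
$\|D\Delta\|=O_P(\sqrt{Tr})$, which is (a). In particular
$\|\Delta\|=O_P(\sqrt{Tr})$, and so
\[
H^\top\frac{F^\top F}{T}H
=\frac{(\tilde F-\Delta)^\top(\tilde F-\Delta)}{T}=I_{d_0}+o_P(1).
\]
As $\Sigma_f$ is positive definite, $H$ and $H^{-1}$ are $O_P(1)$. Finally,
substitute $\tilde F=FH+\Delta$ on the right of \eqref{eq:identity} and use
\eqref{eq:ARF}:
\[
A^\top\Delta=(A^\top RF\,H+A^\top R\,\Delta)V_{NT}^{-1}
=O_P(Tr)+O_P\big(\sqrt T\cdot\sqrt r\cdot\sqrt{Tr}\big)=O_P(Tr).
\]
This is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
If $c^\top z_t=0$ almost surely, then $\Sigma_\beta c=0$ and hence $c=0$. Thus
$\Sigma_f$ is positive definite and Lemma~\ref{lem:pca} applies. Put
\[
\zeta_t=\tilde H^\top\tilde z_t-z_t=(0_{p+1}^\top,\ \Delta_t^\top H^{-1})^\top .
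\]
Sums below run over $t\le T-h$. Apply Lemma~\ref{lem:pca} with
$\omega_t=\|z_t\|$, with $a_t=l_t'(u_t)$ and with $a_t=l_t''(u_t)z_t$, all set
to zero for $t>T-h$. These weights are $\G$-measurable. They satisfy the size
conditions because $\Ex\|z_t\|^2$, $\Ex\|f_t\|^4$ and $\Ex[g(u_t)^2]$ are
finite, $|l_t'|\le g$, and $l_t''$ is bounded. We obtain
\begin{equation}\label{eq:three}
\frac1T\sum_t\|z_t\|\|\zeta_t\|^2
+\Big\|\frac1T\sum_tl_t'(u_t)\zeta_t\Big\|
+\Big\|\frac1T\sum_tl_t''(u_t)z_t\zeta_t^\top\Big\|=O_P(r).
\end{equation}
Under the change of variable $b=\tilde H(\beta+v)$, Step~2 maximizes the
concave function
\[
\Lk(v)=\frac1T\sum_tl_t(u_t+\eta_t),\qquad
\eta_t=v^\top z_t+(\beta+v)^\top\zeta_t,
\]
and $\widehat\beta$ corresponds to $\widehat v=\tilde H^{-1}\widehat\beta-\beta$.

\medskip\noindent\emph{Expansion of the score.}
Let $\kappa=r^{1/4}$, which is eventually at most one, and let
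$\|v\|\le\kappa$. The $t$-th term of $\nabla\Lk(v)$ is
\begin{equation}\label{eq:taylor}
l_t'(u_t+\eta_t)(z_t+\zeta_t)
=\xi_t+l_t''(u_t)z_t\{z_t^\top v+\zeta_t^\top(\beta+v)\}
+l_t'(u_t)\zeta_t+\varrho_t,
\end{equation}
where
\[
\varrho_t=\{l_t'(u_t+\eta_t)-l_t'(u_t)-l_t''(u_t)\eta_t\}z_t
+\{l_t'(u_t+\eta_t)-l_t'(u_t)\}\zeta_t .
\]
Put $\psi(x)=x^2\wedge|x|$. Since $l_t''$ is bounded and Lipschitz,
$\|\varrho_t\|\le M\psi(\eta_t)\|z_t\|+M|\eta_t|\|\zeta_t\|$. From
$|\eta_t|\le\|v\|\|z_t\|+M\|\zeta_t\|$, $\psi(a+b)\le4\psi(a)+4b^2$ and
$\|z_t\|\ge1$ we get
\[
\psi(\eta_t)\le4\psi(\|v\|\|z_t\|)+M\|\zeta_t\|^2,\qquad
|\eta_t|\|\zeta_t\|\le\|z_t\|\big(\|v\|^2+M\|\zeta_t\|^2\big).
\]
As $\|v\|^2=\psi(\|v\|)\le\psi(\|v\|\|z_t\|)$, it follows that
\[
\|\varrho_t\|\le M\|z_t\|\|\zeta_t\|^2
+M\|v\|\,\|z_t\|^2\big(1\wedge\kappa\|z_t\|\big).
\]
By dominated convergence, $\Ex[\|z_t\|^2(1\wedge\kappa\|z_t\|)]\to0$. By the
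ergodic theorem, $T^{-1}\sum_tl_t''(u_t)z_tz_t^\top\xrightarrow{P}\Sigma_\beta$.
Averaging \eqref{eq:taylor} and using \eqref{eq:three}, we conclude that
\begin{equation}\label{eq:score}
\|\nabla\Lk(v)-\bar\xi-\Sigma_\beta v\|\le O_P(r)+o_P(1)\|v\|
\qquad\text{for all }\|v\|\le\kappa,
\end{equation}
where the $O_P$ and $o_P$ terms do not depend on $v$.

\medskip\noindent\emph{Location of the maximizer.}
By Lemma~\ref{lem:clt}, $\|\bar\xi\|+r=o_P(\kappa)$. Hence \eqref{eq:score} gives
\[
\sup_{\|v\|=\kappa}v^\top\nabla\Lk(v)
\le-\kappa^2\{\rho_{\min}(-\Sigma_\beta)-o_P(1)\},
\]
which is negative with probability tending to one. On that event, concavity
makes $\Lk$ strictly decreasing along every ray from the origin once the ray
leaves the ball $\|v\|\le\kappa$. So $\Lk$ has a maximizer, and every maximizer
$\widehat v$ lies in the ball. Since $\nabla\Lk(\widehat v)=0$,
\eqref{eq:score} becomes
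\[
\|\bar\xi+\Sigma_\beta\widehat v\|\le O_P(r)+o_P(1)\|\widehat v\|.
\]
This gives $\|\widehat v\|=O_P(T^{-1/2}+N^{-1})$, and inserting that rate on the
right gives \eqref{eq:linear}. The last claim follows from
$\widehat\beta-\tilde H\beta=\tilde H\widehat v$ and $\tilde H=O_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Since $\sqrt T/N\to0$, Theorem~\ref{thm:1} and Lemma~\ref{lem:clt} give
\[
\sqrt T\,\widehat v=-\Sigma_\beta^{-1}\sqrt T\,\bar\xi+o_P(1)
\xrightarrow{D}\mathcal N(0,\Sigma_\beta^{-1}\Omega_\beta\Sigma_\beta^{-1}).
\]
Because $V_{NT}^{-1}$ and $H^{-1}$ are $O_P(1)$, the limit $V$ of $V_{NT}$ and
the limit $\Sigma_\lambda QV^{-1}$ of $H$ are invertible. Thus
$\tilde H\xrightarrow{P}H_0$, and Slutsky's theorem applies to
$\sqrt T(\widehat\beta-\tilde H\beta)=\tilde H\sqrt T\,\widehat v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Lemma~\ref{lem:pca}(a) with $\omega_s=T\,\mathbf 1\{s=t\}$ gives
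$\zeta_t=O_P(\sqrt r)$. By Theorem~\ref{thm:1},
\[
\widehat\beta^\top\tilde z_t-u_t
=\widehat v^\top z_t+(\beta+\widehat v)^\top\zeta_t=O_P(\sqrt r).
\]
Since $u_t=O_P(1)$ and $\phi_\epsilon$ is continuous, the mean value theorem
gives the result.
\end{proof}

\begin{remark}\label{rem:local}
Suppose that the derivative bounds of CCLY are imposed only on intervals
$\Xi_T$ which, with probability tending to one, contain every $u_t$ and every
$\widehat\beta^\top\tilde z_t$. The bounds then hold at $u_t$ almost surely, by
stationarity, so Assumption~\ref{as:2}.2, Lemma~\ref{lem:clt} and
\eqref{eq:three} are unaffected. In the definition of $\Lk$, continue $l_t$
beyond each endpoint of $\Xi_T$ by its second-order Taylor polynomial there.
The new function is concave, and its second derivative is bounded and Lipschitz
with the same constants. With probability tending to one, its derivatives at the
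true and fitted indices are unchanged. Hence \eqref{eq:score} holds for the new
criterion, and $\widehat v$ is a stationary point of it and therefore a
maximizer. The rest of each proof is the same.
\end{remark}

\end{document}
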